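\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Local Entropy in Linear Models and the Minimax Error for Every Design, Convex Constraint and Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a polylogarithmic factor, the smallest worst-case error that any estimator can attain in Gaussian linear regression. The design is arbitrary, the coefficients lie in an arbitrary convex set, and the error is measured in an arbitrary seminorm. The answer is a local covering quantity: the lower bound from Fano's inequality is always tight within $O(\log^{3/2}n)$, where $n$ is the rank of the design, and within $O(\log n)$ for quadratic losses. A logarithmic gap is unavoidable. The result extends to Gaussian random designs at bounded signal-to-noise ratio, with only a second moment assumption on the noise. No symmetry of the constraint is required. We give an example in which the theorem finds the exact rate, while symmetrizing the constraint, or using any linear estimator, loses a power of the dimension.
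\end{abstract}

\section{Introduction}
The Gauss-Markov theorem identifies the best estimator in a linear model among those that are linear and unbiased. In high dimensions one wants to drop both restrictions, since regularization introduces bias on purpose and is often non-linear. \citet{segert} relaxes the second restriction. He bounds the bias operator in a Schatten norm and finds the linear estimator of least variance for every design. The answer changes with the norm, and ridge regression is one of several possibilities.

This raises the corresponding question for all estimators. Given a design, a constraint on the coefficients, and a norm in which to measure the error, how well can one do? For general convex constraints, the answer is known when the loss is the in-sample prediction error \citep{neykov}, and when the target is one linear functional \citep{donoho}. For other losses, the general results we know of require the constraint and the norm to have a special form, under which linear estimators are nearly optimal \citep{jn2}. Even the Euclidean error of the coefficients under an ill-conditioned design is not covered for general convex sets. The difficulty is that two geometries are present. The design decides which parameters can be told apart, the norm decides which mistakes matter, and the two need not be related.

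We answer the question up to logarithms, assuming only that the constraint is convex. Take the part of the constraint set within Kullback-Leibler divergence about $k$ of some point, and describe it using $k$ bits. The error of this description, maximized over the point and over $k$, is a familiar lower bound on the minimax error. Our main theorem is that it is also an upper bound, up to a power of the logarithm of the rank. When the description errors decay geometrically away from one value of $k$, the logarithms disappear.

We then transfer the theorem to Gaussian random designs, where the noise needs only a second moment and the model may be overparametrized. For fixed designs with such noise the answer is different, and we give it for symmetric constraints. A series of examples shows what the theorem yields and which of its features are necessary. The last two sections review earlier work and list what remains open. Proofs are in the appendix.

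\section{Theory}
\subsection{Setup and Local Entropy Theorem}
We observe
\begin{equation}\label{model}
Y=X\beta+\sigma\epsilon,\qquad \epsilon\sim N(0,I_N),
\end{equation}
where $X$ is a fixed $N\times d$ matrix of rank $n\geq1$ and $\sigma>0$ is known. The vector $\beta$ lies in a known non-empty convex set $K\subset\R^d$, which need not be bounded or symmetric. We write $|\cdot|$ for the Euclidean norm.

Error is measured in a seminorm $\|\cdot\|$ on $\R^d$. This includes any norm of any linear image of $\beta$, for instance an $\ell_p$ norm of some coordinates, or a Schatten norm when $\beta$ is a matrix. We call the seminorm \emph{quadratic} if $\|h\|^2=h^TWh$ for some $W\succeq0$. Test error under any test distribution with finite second moments is of this form. The minimax error is
\begin{equation}
R=\inf_{\hat\beta}\ \sup_{\beta\in K}\ \big(\E\|\hat\beta(Y)-\beta\|^2\big)^{1/2},
\end{equation}
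with the infimum over all measurable estimators.

\begin{definition}
For $c\in K$ and an integer $k\geq1$, let
\[
K(c,k)=\{\beta\in K:\ |X(\beta-c)|^2\leq\sigma^2k\}.
\]
The $k$th \emph{local entropy number} is
\[
e_k=\sup_{c\in K}\ \inf\{r>0:\ K(c,k)\text{ is covered by }2^{k-1}\text{ balls of }\|\cdot\|\text{-radius }r\}.
\]
\end{definition}

The design is used only to localize, and the seminorm only to cover.

\begin{theorem}[Local Entropy Theorem]\label{main}
Let $J=\lceil\log_2n\rceil$. For every design, convex set and seminorm,
\begin{equation}\label{mainbound}
\frac1{16}\sup_{k\geq1}e_k\ \leq\ R\ \leq\ 80\Big(\sum_{j=0}^Je_{2^j}^{2/3}\Big)^{3/2}.
\end{equation}
If the seminorm is quadratic, then also
\begin{equation}\label{quadbound}
R\leq80\sum_{j=0}^Je_{2^j}.
\end{equation}
\end{theorem}

Writing $e_*=\sup_ke_k$, we obtain
\[
e_*/16\leq R\leq80(J+1)^{3/2}e_*,
\]
and the exponent $3/2$ becomes $1$ for quadratic losses. These factors do not depend on the conditioning of $X$, the noise level, the diameter of $K$, or the norm. If $e_{2^j}\leq A2^{-\alpha|j-j_0|}e_*$ for some $j_0$ and some $\alpha>0$, then $R$ and $e_*$ agree up to a constant depending only on $A$ and $\alpha$.

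The lower bound in \eqref{mainbound} is the standard application of Fano's inequality to a local packing. The new statement is the upper bound. It says that in a convex problem no other lower bound, however elaborate its prior, can improve on a local packing by more than a polylogarithmic factor.

Here is the idea of the proof. If $R$ is large, then for some prior two independent posterior samples are far apart, and a random linear functional witnesses their distance. We compress this witness in rounds, halving its description length each time. Suppose it is described by $k$ bits. After we reveal a little more of the data, those bits move the conditional means of the two samples by only about $\sqrt k$ in the geometry of the design. By convexity these means lie in $K$, so a local cover describes them. We then average the witness given that description. Each round costs one local entropy number, inflated according to how little data was revealed. Averaging cannot increase the norm of the witness, so the costs simply add. Recentering an estimate in each round could instead double its error every time.

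\subsection{Beyond Gaussian Noise}
The Gauss-Markov theorem uses only two moments of the noise. We now ask what remains of Theorem \ref{main} under such an assumption. The answer depends on whether the design is random.

\subsubsection{Gaussian ensembles}
Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, with $\Sigma\succ0$ known. The spherical ensemble of \citet{segert} is the case $\Sigma=I_d/N$. We place no restriction on $d/N$.

\begin{proposition}\label{random}
Suppose that $\beta^T\Sigma\beta\leq\nu^2\sigma^2$ on $K$. Compute the numbers $e_k$ for the fixed design $\sqrt N\,\Sigma^{1/2}$, and let $B$ be the resulting upper bound in Theorem \ref{main}. There is a randomized estimator such that
\[
\mathbb P\big(\|\hat\beta-\beta\|>120\sqrt{1+\nu^2}\,B\big)\leq1/10
\]
for every $\beta\in K$ and every noise vector $\epsilon$ that is independent of $X$ and satisfies $\E|\epsilon|^2\leq N$. Conversely, for Gaussian noise and any $0<r<e_*$, every estimator has $\mathbb P(\|\hat\beta-\beta\|>r/8)\geq1/4$ at some $\beta\in K$.
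\end{proposition}

Thus at bounded signal-to-noise ratio, the same local entropy numbers govern the problem under the Gauss-Markov assumptions.

\subsubsection{Fixed designs}
For a fixed design, uncorrelated noise can imitate the signal. Let $R_{GM}$ be the minimax error when the supremum also runs over all laws of $\epsilon$ with mean zero and covariance at most $I_N$. Write $|y|_A^2=y^TAy$.

\begin{proposition}\label{gm}
Let $K$ be compact and convex with $K=-K$. Let $V$ be the supremum of $\E\|h\|^2$ over random vectors $h\in K$ with $\E(Xh)(Xh)^T\preceq\sigma^2I_N$. Then
\[
\sqrt V/2\leq R_{GM}\leq2\sqrt V.
\]
The upper bound is achieved by minimizing $|Y-X\beta|_A$ over $K$, for a suitable fixed $A\succeq0$.
\end{proposition}

The two errors can be far apart. Take $X=I_d$ with $d\geq2$, $\sigma=1$, Euclidean loss, and the $\ell_1$ ball of radius $\sqrt d$. A uniformly random vertex shows that $V=d$. On the other hand, Sudakov's inequality (recalled in Appendix \ref{exproofs}) gives $e_k\leq\min(\sqrt k,C\sqrt{d\log d/k})$. Hence $R=O((d\log d)^{1/4})$ by \eqref{quadbound}.

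\section{Examples}\label{examples}
Throughout this section $\sigma=1$.

\subsection{A constraint on which linear estimators fail}
Let $p$ be a perfect square. The parameter is a pair $\beta=(b,Q)$, with $b\in\R^p$ and $Q$ a symmetric $p\times p$ matrix, and
\[
K=\{(b,Q):\ bb^T\preceq Q,\ \Tr Q\leq p\}.
\]
This is the set of first and second moments of random vectors $x\in\R^p$ with $\E|x|^2\leq p$. We give matrices the Frobenius norm and take $X(b,Q)=(b,2p^2Q)$, so the second moment is measured much more precisely than the first. The loss is $\|(b,Q)\|=|b|$.

\begin{proposition}\label{moments}
In this problem $R$ is of order $p^{1/4}$. Every affine estimator has worst-case error at least $\sqrt p/32$. The minimax error over the symmetrized set $(K-K)/2$ is also at least $\sqrt p/32$.
\end{proposition}

Here Theorem \ref{main} gives the rate with no logarithmic loss. The example also shows that the theorem cannot be reduced to the symmetric case by passing to $K-K$, although that reduction is harmless for a single linear functional.

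\subsection{A logarithm is necessary}
Let $K=\R^d$ and $X=I_d$, with $d=2^L-1$. Split $\beta$ into blocks $\beta^{(j)}$ of dimension $2^j$, for $0\leq j<L$. Consider the two norms
\[
\|\beta\|_a=\sum_j2^{-j/2}|\beta^{(j)}|,\qquad \|\beta\|_b^2=\sum_j2^{-j}|\beta^{(j)}|^2.
\]

\begin{proposition}\label{logs}
For both norms $e_*\leq12$. For the first, $R\geq\sqrt{2/\pi}\,L$. For the second, $R=\sqrt L$.
\end{proposition}

So $R/e_*$ can be of order $\log n$, and of order $\sqrt{\log n}$ for a quadratic loss. This is the classical gap in Sudakov's lower bound for Gaussian processes.

\subsection{Convexity is necessary}
For $p\geq2$, let $K\subset\R^p\times\R$ consist of the origin and the points $(z,1)$ with $|z|=p^{1/4}$. Take $X(z,t)=z$ and $\|(z,t)\|=|t|$. The coordinate $t$ is constant on each $K(c,1)$ and takes only two values, so every $e_k$ is zero.

However, if $z,z'$ are independent and uniform on the sphere, then $\E e^{\langle z,z'\rangle}\leq e^{1/2}$. The $\chi^2$ divergence of the law of $z+\epsilon$ from that of $\epsilon$ is therefore at most $e^{1/2}-1$. Hence $R$ is at least a positive universal constant. This is the usual mixture argument from signal detection \citep{ingster}.

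\section{Related Work}
The use of local entropy to determine minimax rates goes back to \citet{lecam}, \citet{birge} and \citet{yang}. Their upper bounds concern losses comparable to the statistical distance between models. \citet{neykov} obtained the rate up to constants for every bounded convex set in the Gaussian sequence model, which corresponds to $\|h\|=|Xh|$ here. At the other extreme, \citet{donoho} showed that two-point subproblems determine the error for one linear functional over a convex set. In these two cases the earlier results are sharper than ours, as they lose no logarithm. Theorem \ref{main} covers both, together with every other seminorm.

A second line of work proves that linear estimators are nearly optimal on special sets. These include ellipsoids \citep{pinsker} and quadratically convex orthosymmetric sets \citep{dlm}. \citet{jn1,jn2} allow any design, and lose only logarithms when $K$ and the dual ball of the loss are ellitopes or spectratopes. The polyhedral estimate of \citet{jn3} is defined for general convex sets. Its risk bound is stated in terms of $(K-K)/2$, and is shown to be nearly optimal in structured cases. Unlike ours, these results come with efficient algorithms. For non-Euclidean losses, \citet{ma} obtain rates under unitarily invariant norms by volume arguments. For abstract convex model classes, \citet{chen} give upper and lower bounds on sample complexity that may differ polynomially.

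On the Gauss-Markov side, \citet{hansen} proposed dropping linearity while keeping unbiasedness. \citet{lei} review the resulting discussion and show how restrictive unbiasedness over large classes of noise laws is. Proposition \ref{gm} drops both conditions. Its upper bound follows the pattern of optimal recovery \citep{micchelli}.

Our proof borrows several tools. Revealing Gaussian data gradually is stochastic localization \citep{eldan}, in the information-theoretic form of \citet{elalaoui}. Lemma \ref{localize} is a relative of the I-MMSE identity \citep{guo}, and uses the bound on selection bias by mutual information from \citet{russo}. Summing over dyadic levels of entropy is chaining \citep{dudley}, which \citet{asadi} combined with mutual information. The step that we believe to be new is the repeated compression of a dual witness along the localization.

\section{Discussion}
We have shown that one sequence of covering numbers determines the minimax error of Gaussian linear regression, up to a polylogarithmic factor, for every design, convex constraint and seminorm. This gives a benchmark among all estimators against which any particular regularizer can be judged.

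Several questions remain. The worst ratio $R/e_*$ lies between the orders $\log n$ and $\log^{3/2}n$, and between $\sqrt{\log n}$ and $\log n$ for quadratic losses. The extra square root in our bounds comes from spending a separate share of the data on each round, and we do not know whether it is needed. Our estimator is obtained from a minimax argument, and we make no claim that it can be computed efficiently. Finally, Theorem \ref{main} concerns total error. It does not give the least variance under a separate constraint on the bias, which is the quantity that \citet{segert} computes for linear estimators.

\appendix
\section{Appendix}
Entropy $H$, mutual information $I$ and the divergence $KL$ are measured in nats. We write $P_\beta$ for the law of the data.

\subsection{Proof of the lower bound}\label{lower}
Let $0<r<e_k$. For some $c\in K$, the set $K(c,k)$ is not covered by $2^{k-1}$ balls of radius $r$. A greedy choice gives $M=2^{k-1}+1$ points $x_i$ of this set, at pairwise distances greater than $r$. Put $\beta_i=c+(x_i-c)/4\in K$. Since
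\begin{equation}\label{kl}
KL(P_\beta,P_{\beta'})=|X(\beta-\beta')|^2/(2\sigma^2),
\end{equation}
we have $KL(P_{\beta_i},P_c)\leq k/32$ and $KL(P_{\beta_i},P_{\beta_l})\leq k/8$.

If $k\leq2$, Pinsker's inequality shows that any test between $\beta_1$ and $\beta_2$ has average error probability at least $(1-8^{-1/2})/2>1/4$. If $k\geq3$, Fano's inequality shows that any guess of a uniformly random index errs with probability at least
\[
1-\frac{k/32+\log2}{(k-1)\log2}>\frac14.
\]
An estimate within $r/8$ of $\beta_i$ determines $i$. So every estimator has $P_{\beta_i}(\|\hat\beta-\beta_i\|>r/8)\geq1/4$ for some $i$, and $R\geq r/16$. \qed

\subsection{Proof of the upper bound}
Rescaling $X$, we may take $\sigma=1$. We may also assume that $e_{2^j}<\infty$ for $j\leq J$. We begin with the standard reduction to Bayes risks.

\begin{lemma}\label{minimax}
Suppose that for every finitely supported prior on $K$, the posterior mean has mean squared error at most $B^2$. Then some estimator has mean squared error at most $B^2$ at every $\beta\in K$.
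\end{lemma}
\begin{proof}
Fix a finite set $S\subset K$ and $\eta>0$. The vectors in $\R^S$ that dominate the risk vector of some bounded estimator form a convex set. If it missed the open orthant $\{x:x_\beta<B^2+\eta\text{ for all }\beta\in S\}$, a separating hyperplane would give a prior on $S$ under which every bounded estimator has Bayes risk at least $B^2+\eta$. The posterior mean is bounded, so this is impossible.

Now fix $\beta_0\in K$. We may restrict to estimators with values in a complement of the kernel of $\|\cdot\|$, and view them as elements of $L^2(P_{\beta_0})$. The risk at each $\beta$ is convex. It is lower semicontinuous by Fatou's lemma, since the measures $P_\beta$ are equivalent. So the set of estimators with risk at most $B^2+\eta$ at $\beta$ is weakly closed, and for $\beta=\beta_0$ it is weakly compact. By the first paragraph, these sets have the finite intersection property as $\beta$ and $\eta$ vary. Hence they have a common element.
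\end{proof}

\textbf{The probability space.} Fix a finitely supported prior. Let $\Pi\subset K$ be the convex hull of its support, and let $\Delta$ be the Euclidean diameter of $X\Pi$. Fix numbers $r_j>e_{2^j}$, and positive rationals $\delta_0,\dots,\delta_J$ with sum one. Choose a positive integer $m\geq\Delta^2$ such that every $m\delta_j$ is an integer.

Draw $\beta$ from the prior and let
\[
Y_i=X\beta+\sqrt m\,g_i,\qquad i=1,\dots,m,
\]
where the $g_i$ are standard Gaussian vectors, independent of each other and of $\beta$. The average of the $Y_i$ is sufficient for $\beta$ and follows model \eqref{model}.

Let $\F_i=\sigma(Y_1,\dots,Y_i)$, and let $\beta'$ be a conditionally independent copy of $\beta$ given $\F_m$. Then $(\beta',Y_1,\dots,Y_m)$ has the same law as $(\beta,Y_1,\dots,Y_m)$. In particular, the two samples have the same conditional mean at every time:
\[
c_i:=\E[\beta\mid\F_i]=\E[\beta'\mid\F_i]\in\Pi.
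\]
By Jensen's inequality,
\begin{equation}\label{defD}
\E\|\beta-c_m\|^2\leq D^2:=\E\|\beta-\beta'\|^2.
\end{equation}
It remains to bound $D$.

The next lemma says that a short message has little effect on the conditional means at a typical time. The message may depend on both samples and on all the data, including the part not yet revealed.

\begin{lemma}\label{localize}
Let $Z$ be any random variable on this space with finitely many values, and let $0\leq s<t\leq m$ be integers. There is an $i\in\{s,\dots,t-1\}$ such that
\[
\E\big|X(\E[\beta\mid\F_i,Z]-c_i)\big|^2+\E\big|X(\E[\beta'\mid\F_i,Z]-c_i)\big|^2\leq\frac{18\,m\,H(Z)}{t-s}.
\]
\end{lemma}
\begin{proof}
Suppose a law $P$ has mean $\mu$ and satisfies $\log\int e^{\langle u,y-\mu\rangle}dP(y)\leq v|u|^2/2$ for all $u$. Let $P'$ be another law, with mean $\mu'$. The Gibbs variational inequality gives $\langle u,\mu'-\mu\rangle\leq KL(P',P)+v|u|^2/2$. Optimizing over $u$,
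\begin{equation}\label{transport}
|\mu'-\mu|^2\leq2v\,KL(P',P).
\end{equation}

Write $X(\E[\beta\mid\F_i,Z]-c_i)=A_i-B_i$, where
\[
A_i=\E[Y_{i+1}\mid\F_i,Z]-Xc_i,\qquad B_i=\sqrt m\,\E[g_{i+1}\mid\F_i,Z].
\]
Given $\F_i$, the vector $Y_{i+1}$ has mean $Xc_i$. By Hoeffding's lemma, its conditional law satisfies the hypothesis of \eqref{transport} with $v=m+\Delta^2/4\leq5m/4$. Therefore
\[
\E|A_i|^2\leq\tfrac52m\,I(Z;Y_{i+1}\mid\F_i).
\]
Given $\F_i$ and $\beta$, the vector $g_{i+1}$ is standard Gaussian and is an invertible function of $Y_{i+1}$. By Jensen's inequality and \eqref{transport},
\[
\E|B_i|^2\leq m\,\E\big|\E[g_{i+1}\mid\F_i,\beta,Z]\big|^2\leq2m\,I(Z;Y_{i+1}\mid\F_i,\beta).
\]
By the chain rule, each of the two information terms sums over $i$ to at most $H(Z)$. Hence
\[
\sum_{i=s}^{t-1}\E|A_i-B_i|^2\leq2\big(\tfrac52+2\big)mH(Z)=9mH(Z).
\]
This argument used only the joint law of $\beta$ and the data, and nothing about how $Z$ was chosen. So it also applies to $\beta'$, with $g_i$ replaced by $(Y_i-X\beta')/\sqrt m$. Add the two bounds and take the best $i$.
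\end{proof}

Conversely, a point of $K$ near a known center has a short description.

\begin{lemma}\label{quantize}
Let $U$ and $c$ be random points of $\Pi$, where $c$ takes finitely many values. Suppose that $\E|X(U-c)|^2\leq A^2k$ with $A\geq1$, and let $r>e_k$. There are a function $Q$ of $(U,c)$ with finitely many values, and a function $\widehat U$ of $(Q,c)$, such that
\[
H(Q)\leq(k+1)\log2,\qquad \big(\E\|U-\widehat U\|^2\big)^{1/2}\leq2Ar.
\]
If $k=1$, then also $(\E\|U-c\|^2)^{1/2}\leq4Ar$.
\end{lemma}
\begin{proof}
Let $\lambda$ be the least positive integer with $|X(U-c)|\leq\lambda A\sqrt k$. It is bounded, and $\lambda\leq1+|X(U-c)|/(A\sqrt k)$, so $\E\lambda^2\leq4$. Comparing its law with the weights $2^{-l}$, $l\geq1$, gives $H(\lambda)\leq(\E\lambda)\log2\leq2\log2$.

By convexity, $\widetilde U=c+(U-c)/(\lambda A)$ lies in $K(c,k)$. For each value of $c$, fix a cover of $K(c,k)$ by $2^{k-1}$ balls of radius $r$. Let $l$ be the index of the first ball containing $\widetilde U$, and let $z$ be its center. Set
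\[
Q=(\lambda,l),\qquad \widehat U=c+\lambda A(z-c).
\]
Then $H(Q)\leq2\log2+(k-1)\log2$ and $\|U-\widehat U\|\leq\lambda Ar$. If $k=1$, a single ball contains both $\widetilde U$ and $c$, so $\|U-c\|\leq2\lambda Ar$.
\end{proof}

\textbf{The witness.} Let $\|f\|_*=\sup\{\langle f,h\rangle:\|h\|\leq1\}$. This is a norm on the orthogonal complement of the kernel of $\|\cdot\|$. We may assume $D>0$. Multiplying a norming functional of $\beta-\beta'$ by $\|\beta-\beta'\|/D$ gives a function $f_J$ of $(\beta,\beta')$ with
\begin{equation}\label{witness}
\E\|f_J\|_*^2\leq1,\qquad \E\langle f_J,\beta-\beta'\rangle=D.
\end{equation}

Put $t_j=m(\delta_j+\dots+\delta_J)$. For $j=J,J-1,\dots,0$ we construct a deterministic time $i_j\leq t_j$, a $\sigma$-field $\G_j\supset\F_{i_j}$, and a $\G_j$-measurable vector $f_j$. The conditional means
\[
U_j=\E[\beta\mid\G_j],\qquad U_j'=\E[\beta'\mid\G_j]
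\]
lie in $\Pi$, and they will satisfy
\begin{equation}\label{invariant}
\E|X(U_j-c_{i_j})|^2\leq\frac{81\cdot2^j}{\delta_j},\qquad \E|X(U_j'-c_{i_j})|^2\leq\frac{81\cdot2^j}{\delta_j}.
\end{equation}

To avoid choosing covers for infinitely many centers, we round $c_{i_j}$ to a point $\bar c_j$ of a fixed finite subset of $\Pi$, with $|X(\bar c_j-c_{i_j})|\leq1$. Then $\bar c_j$ is $\F_{i_j}$-measurable. By \eqref{invariant}, Lemma \ref{quantize} applies to both $U_j$ and $U_j'$ with
\begin{equation}\label{params}
c=\bar c_j,\qquad k=2^j,\qquad A=10/\sqrt{\delta_j},\qquad r=r_j.
\end{equation}

\textbf{Start.} Let $i_J=t_J$ and $\G_J=\sigma(\F_{i_J},\beta,\beta')$, so that $U_J=\beta$ and $U_J'=\beta'$. Least squares on the first $m\delta_J$ observations estimates $X\beta$ with mean squared error $n/\delta_J$. The conditional mean does at least as well, and the same holds for $\beta'$. Since $n\leq2^J$, this gives \eqref{invariant}.

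\textbf{From $j$ to $j-1$.} Let $j\geq1$. Apply Lemma \ref{quantize} to $U_j$ and $U_j'$ with the parameters \eqref{params}. Call the approximations $\widehat U_j,\widehat U_j'$, and let $Z_j$ be the pair of descriptions. Then $Z_j$ is $\G_j$-measurable and
\[
H(Z_j)\leq2(2^j+1)\log2\leq(6\log2)\,2^{j-1}.
\]
Define
\begin{equation}\label{average}
f_{j-1}=\E[f_j\mid\F_{i_j},Z_j].
\end{equation}
Apply Lemma \ref{localize} to $Z_j$ with $s=t_j$ and $t=t_{j-1}$. Call the resulting time $i_{j-1}$, and put $\G_{j-1}=\sigma(\F_{i_{j-1}},Z_j)$. As $i_{j-1}\geq t_j\geq i_j$, the vector $f_{j-1}$ is $\G_{j-1}$-measurable. As $t-s=m\delta_{j-1}$ and $18\cdot6\log2<81$, the bounds \eqref{invariant} hold for $j-1$.

We next bound the cost of this round. Let $a_j=(\E\|f_j-f_{j-1}\|_*^2)^{1/2}$. Both $f_j$ and $f_{j-1}$ are $\G_j$-measurable. By \eqref{average}, their difference is orthogonal to every bounded $\sigma(\F_{i_j},Z_j)$-measurable vector, and in particular to $\widehat U_j-\widehat U_j'$. Therefore
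\begin{align}
\E\langle f_j-f_{j-1},\beta-\beta'\rangle
&=\E\langle f_j-f_{j-1},U_j-U_j'\rangle\notag\\
&=\E\big\langle f_j-f_{j-1},(U_j-\widehat U_j)-(U_j'-\widehat U_j')\big\rangle\notag\\
&\leq40\,a_jr_j/\sqrt{\delta_j}.\label{round}
\end{align}

\textbf{End.} Let $a_0=(\E\|f_0\|_*^2)^{1/2}$. The points $U_0$ and $U_0'$ share the center $\bar c_0$. The last statement of Lemma \ref{quantize} thus gives
\begin{equation}\label{last}
\E\langle f_0,\beta-\beta'\rangle=\E\big\langle f_0,(U_0-\bar c_0)-(U_0'-\bar c_0)\big\rangle\leq80\,a_0r_0/\sqrt{\delta_0}.
\end{equation}
Summing \eqref{round} over $j$, adding \eqref{last}, and using \eqref{witness},
\begin{equation}\label{total}
D\leq80\,\frac{a_0r_0}{\sqrt{\delta_0}}+40\sum_{j=1}^J\frac{a_jr_j}{\sqrt{\delta_j}}.
\end{equation}

\textbf{General case.} By \eqref{average} and Jensen's inequality, $\E\|f_j\|_*^2\leq1$ for every $j$. So $a_0\leq1$ and $a_j\leq2$, and
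\[
D\leq80\sum_{j=0}^Jr_j/\sqrt{\delta_j}.
\]
The number $D$ depends on the prior, but not on $m$, the $\delta_j$ or the $r_j$. Letting $\delta_j$ tend to $r_j^{2/3}/\sum_lr_l^{2/3}$ gives $D\leq80(\sum_jr_j^{2/3})^{3/2}$.

\textbf{Quadratic case.} Now $\|\cdot\|_*$ is a Hilbert norm. By \eqref{average}, $a_j^2=\E\|f_j\|_*^2-\E\|f_{j-1}\|_*^2$ for $j\geq1$, and so $\sum_{j=0}^Ja_j^2\leq1$. Applying Cauchy-Schwarz to \eqref{total},
\[
D\leq80\Big(\sum_{j=0}^Jr_j^2/\delta_j\Big)^{1/2}.
\]
Letting $\delta_j$ tend to $r_j/\sum_lr_l$ gives $D\leq80\sum_jr_j$.

In both cases, let $r_j$ decrease to $e_{2^j}$. By \eqref{defD} and Lemma \ref{minimax}, there is an estimator satisfying the upper bound in \eqref{mainbound}, and in the quadratic case one satisfying \eqref{quadbound}. \qed

\subsection{Proof of Proposition \ref{random}}
Write $X_0=\sqrt N\,\Sigma^{1/2}$. For Gaussian noise, the laws of $(X,Y)$ satisfy \eqref{kl} with $X_0$ in place of $X$. Appendix \ref{lower} used nothing else about the model, so the lower bound follows.

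For the upper bound, we turn the data into an approximate sample from model \eqref{model}. Let
\[
G=X\Sigma^{-1/2},\qquad\theta=X_0\beta,\qquad s^2=\sigma^2(1+\nu^2),\qquad\tau=30s.
\]
The matrix $G$ has independent standard Gaussian entries. Write $\theta=|\theta|u$ with $u$ a unit vector, and put $\xi=Gu$. Then $Y=|\theta|\xi/\sqrt N+\sigma\epsilon$. Given $(\xi,\epsilon)$, the statistic $G^TY/\sqrt N$ is Gaussian with mean $\theta+\zeta u$ and covariance $v(I-uu^T)$, where
\[
v=\frac{|Y|^2}N,\qquad\zeta=|\theta|\Big(\frac{|\xi|^2}N-1\Big)+\frac{\sigma\langle\xi,\epsilon\rangle}{\sqrt N}.
\]
Since $|\theta|^2\leq N\nu^2\sigma^2$, and the cross terms vanish by the symmetry of $\xi$, we have $\E v\leq s^2$ and $\E\zeta^2\leq2s^2$.

The number $v$ is observed. If $v\leq\tau^2/2$, add independent $N(0,(\tau^2-v)I)$ noise to the statistic, and otherwise leave it unchanged. Call the result $\widetilde Y$. In the first case its conditional law is $N(\theta+\zeta u,\tau^2I-vuu^T)$. With $x=v/\tau^2\leq1/2$, the divergence of this law from $N(\theta,\tau^2I)$ is
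\[
\frac12\Big(\frac{\zeta^2}{\tau^2}-x-\log(1-x)\Big)\leq\frac{\zeta^2+v/2}{2\tau^2}.
\]
By Pinsker's and Markov's inequalities, the law of $\widetilde Y$ is within total variation distance
\[
\frac{2s^2}{\tau^2}+\frac{\sqrt{5/2}\,s}{2\tau}<0.03
\]
of $N(X_0\beta,\tau^2I)$.

Contracting $K(c,k)$ towards $c$ shows that raising the noise level from $\sigma$ to $\tau$ multiplies each $e_k$ by at most $\tau/\sigma$. So Theorem \ref{main} provides an estimator for the design $X_0$ and noise level $\tau$ with root mean squared error at most $30\sqrt{1+\nu^2}\,B$. Apply it to $\widetilde Y$. Its error exceeds four times this value with probability at most $1/16+0.03<1/10$. \qed

\subsection{Proof of Proposition \ref{gm}}
Let $h$ be admissible in the definition of $V$. After multiplying by a random sign, we may take it to be symmetric. Let $h'$ be an independent copy, and take $\beta=h$ and $\sigma\epsilon=Xh'$. This noise is allowed. Exchanging $h$ and $h'$ leaves $Y=X(h+h')$ unchanged, so every estimator satisfies
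\[
\E\|\hat\beta-h\|^2=\tfrac12\E\big(\|\hat\beta-h\|^2+\|\hat\beta-h'\|^2\big)\geq\tfrac14\E\|h-h'\|^2\geq\tfrac14\E\|h\|^2.
\]
This proves the lower bound.

The problem defining $V$ is linear in the law of $h$, and $h=0$ is strictly feasible. By Lagrange duality, there are $A\succeq0$ and $a\geq0$ with
\[
a+\sigma^2\Tr A=V,\qquad\|h\|^2\leq a+|Xh|_A^2\quad\text{for all }h\in K.
\]
Let $\hat\beta$ be a measurable minimizer of $|Y-Xb|_A$ over $b\in K$. The first-order condition gives $|X(\hat\beta-\beta)|_A\leq\sigma|\epsilon|_A$. Since $(\hat\beta-\beta)/2\in K$,
\[
\E\|\hat\beta-\beta\|^2\leq4a+\sigma^2\Tr A\leq4V.\qed
\]

\subsection{Proofs for the examples}\label{exproofs}
We use Sudakov's inequality \citep{lt} in the following form. If $S\subset\R^p$ and $\E\sup_{x\in S}\langle g,x\rangle\leq w$ for a standard Gaussian vector $g$, then $S$ is covered by $2^{k-1}$ Euclidean balls of radius $Cw/\sqrt k$, with $C$ universal. We also use that, by volume, covering a $k$-dimensional Euclidean ball of radius $\rho$ by $2^{k-1}$ balls requires radius at least $\rho/2$.

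\begin{proof}[Proof of Proposition \ref{moments}]
The rank is at most $2p^2$, so only $k\leq4p^2$ enters \eqref{quadbound}. Let $c=(b_0,Q_0)$. On $K(c,k)$ we have $|b-b_0|\leq\sqrt k$, and $Q-Q_0$ has Frobenius norm at most $1/p$. Hence $bb^T\preceq M:=Q_0+I/p$. So $b$ lies in the ellipsoid $\{M^{1/2}x:|x|\leq1\}$, for which we may take $w=\sqrt{\Tr M}\leq\sqrt{2p}$. It follows that
\[
e_k\leq\min\big(\sqrt k,\ C\sqrt{2p/k}\big).
\]
Summing the two geometric series in \eqref{quadbound} gives $R=O(p^{1/4})$.

For the lower bound, let $k=\sqrt p$, and let $Q_0$ be $k$ times an orthogonal projection of rank $k$. Then $K((0,Q_0),k)$ contains $(b,Q_0)$ for all $b$ in a $k$-dimensional ball of radius $\sqrt k$. So $R\geq e_k/16\geq p^{1/4}/32$.

If $|b|^2\leq p$, both points $(\pm b,bb^T)$ lie in $K$, so $(b,0)\in(K-K)/2$. For the symmetrized set we thus have $e_p\geq\sqrt p/2$, and its minimax error is at least $\sqrt p/32$.

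Finally, consider an affine estimator $LY+a$. It has the same variance as $LY$. By the triangle inequality, its largest bias on $K$ is at least the largest bias of $LY$ on $(K-K)/2$. So its worst-case error on $K$ is at least the minimax error over $(K-K)/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{logs}]
For $K=\R^d$ and $X=I_d$, the estimator $Y$ is minimax for every squared norm. This is a classical consequence of Anderson's lemma \citep{ih}. So $R^2=\E\|\epsilon\|^2$. The claims about $R$ follow from $\E|\epsilon^{(j)}|^2=2^j$ and $\E|\epsilon^{(j)}|\geq\sqrt{2/\pi}\,2^{j/2}$.

Since $\|\cdot\|_b\leq\|\cdot\|_a$, it remains to cover the Euclidean ball of radius $\sqrt k$ in the norm $\|\cdot\|_a$. Put $x_j=2^j/k$. We approximate the blocks with $x_j>1/64$ by zero. By Cauchy-Schwarz, this costs at most $\sqrt k\sqrt{128/k}<11.4$.

In each remaining block, we take a Euclidean net of accuracy $x_j\sqrt k$ with at most $(3/x_j)^{2^j}$ points. These blocks cost at most $\sum_{x_j\leq1/64}\sqrt{x_j}<1/2$. They occur only when $k\geq64$, and the base-two logarithm of the size of the product net is at most
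\[
k\sum_{x_j\leq1/64}x_j\log_2(3/x_j)\leq k\sum_{i\geq6}(i+2)2^{-i}=\frac{18k}{64}\leq k-1.
\]
Hence $e_k\leq12$ for every $k$.
\end{proof}

\end{document}
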